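# A Short Proof for Offline Reinforcement Learning with Gaps: Optimality Under a Perturbed Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Jiang (2022) proved that a pessimistic algorithm learns a near-optimal policy from offline data when the optimal value function has an action gap and both it and the optimal density ratio are realizable. We give a simpler proof of their theorem, with the same algorithm, assumptions and constants. It rests on one observation: the greedy policy of a function with a gap is *exactly* optimal for an explicit modified reward. Comparing this policy with the true optimal policy under that reward gives the bound. The proof needs no telescoping of Bellman errors, no count of disagreements between policies, and no imitation-learning reduction or performance difference lemma.

## 1 Introduction and Related Works

Offline reinforcement learning (RL) asks for a good policy given only a fixed dataset. One would like guarantees that require the data to cover only an optimal policy, and the function classes to contain only a few target functions. Realizability of value functions alone does not suffice (Foster et al., 2022). Chen and Jiang (2022) obtained such a guarantee by adding two assumptions: the density ratio of the optimal policy is realizable, and $Q^*$ has an action gap.

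After a concentration step, their proof has three parts. It unrolls the Bellman errors of the learned function along the optimal policy. It uses the gap to bound how often the learned and optimal policies disagree. Finally, it converts disagreement into lost return, either by partitioning the trajectories or by the reduction of Ross and Bagnell (2010).

Related guarantees, for other algorithms and under other assumptions, are due to Zhan et al. (2022), Uehara et al. (2023) and Mao (2023). The closest later work is by Liu, Snyder and Wei (2026). They treat the gap setting within a general decision-estimation framework, and their algorithm adapts to an unknown gap.

In this paper, we replace the three parts by a single check that a policy is greedy. Any function $f$ is the optimal Q-function for the reward $R+(f-\mathcal Tf)$. If $f$ has a gap, we can add a further small multiple of the true reward $R$, and the greedy policy of $f$ remains optimal. This added term brings the true return of the learned policy into the comparison.

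The ingredients have precedents. Absorbing Bellman errors into the reward is a device used by Xie et al. (2021), Zanette et al. (2021) and, for tabular gap-dependent bounds, Wang et al. (2022). That a gap protects greedy actions from small errors is well known (Farahmand, 2011). So is the persistence of solutions of linear programs under small changes of the objective (Mangasarian and Meyer, 1979; Friedlander and Tseng, 2007). Our contribution is to take the true reward as the perturbation, and to see that this alone proves the theorem.

**Paper Organization.** Sections 2 and 3 give the setting and the algorithm. Section 4.2 contains the main theorem and its entire proof. Sections 5 and 6 apply the same lemma to misspecified classes and to an unknown gap. Section 7 compares the proofs.

## 2 Preliminaries

**Markov Decision Processes (MDPs).** The finite state space is a disjoint union of layers $\mathcal X_0,\dots,\mathcal X_{H-1}$, and the initial state is $x_0\in\mathcal X_0$. The finite action set $\mathcal A$ has at least two elements. The kernel $P$ leads from each layer to the next, and the reward $R(x,a)$ lies in $[0,1]$. We write $[H]=\{0,\dots,H-1\}$ and omit layer subscripts on functions. All value functions are zero after the last layer.

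A policy $\pi$ has expected return $v^\pi$, Q-function $Q^\pi$ with values in $[0,H]$, and state-action distribution $d_h^\pi$ at step $h$. For a function $f$ of state-action pairs, let $V_f(x)=\max_a f(x,a)$. A deterministic policy is *greedy* for $f$ if it attains this maximum at every state, and $\pi_f$ denotes a fixed such policy. The *Bellman error* of $f$ is
$$
e_f=f-\mathcal Tf,\qquad\text{where}\quad(\mathcal Tf)(x,a)=R(x,a)+\mathbb E_{x'\sim P(\cdot|x,a)}[V_f(x')].
$$
The function $Q^*$ is the solution of $e_{Q^*}=0$. Its greedy policy $\pi^*$ is optimal, with return $v^*=V_{Q^*}(x_0)$ and distributions $d_h^*$.

The optimality of $\pi^*$ comes from the two basic facts of dynamic programming (Puterman, 1994). They hold for any real-valued reward $\rho$ and any deterministic policy $\pi$.

- **(B1)** The Q-function of $\pi$ under $\rho$ is the unique solution $q$ of $q(x,a)=\rho(x,a)+\mathbb E_{x'}[q(x',\pi(x'))]$. It is linear in $\rho$.
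- **(B2)** If $\pi$ is greedy for this $q$, then $\pi$ is optimal under $\rho$.

For (B1), the equation determines $q$ layer by layer. For (B2), backward induction bounds the Q-function of any policy by $\rho(x,a)+\mathbb E_{x'}[V_q(x')]=q(x,a)$.

**Offline RL.** For each $h\in[H]$, the dataset $\mathcal D_h$ holds $n$ i.i.d. tuples $(x,a,r,x')$, where $(x,a)\sim d_h^D$, $r=R(x,a)$ and $x'\sim P(\cdot|x,a)$. The optimal density ratio $w^*$ satisfies $w^*d_h^D=d_h^*$ for every $h$.

**Function Approximation.** The learner has finite classes $\mathcal F$ and $\mathcal W$ of real functions of state-action pairs. For a failure probability $\delta\in(0,1)$, set
$$
\iota=\log\frac{2|\mathcal F||\mathcal W|H}{\delta},\qquad \varepsilon_{\rm stat}=CH\sqrt{2\iota/n},
$$
where $C$ is the bound in Assumption 4 below. We use the inequality of Hoeffding (1963): an average of $n$ i.i.d. variables in $[-B,B]$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/(2B^2)}$.

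## 3 Algorithm

We analyze Chen and Jiang's algorithm PABC (Pessimism under Average Bellman error Constraints) without change.

**Definition 1 (Gap).** The gap of $f$ is
$$
\operatorname{gap}(f)=\min_x\min_{a\ne\pi_f(x)}\big(V_f(x)-f(x,a)\big).
$$
In particular, it is zero if some state has two maximizing actions.

**Algorithm 1 (PABC).** The parameters are $\alpha>0$ and $C_{\rm gap}\ge0$.

1. Form $\mathcal F(C_{\rm gap})=\{f\in\mathcal F:\operatorname{gap}(f)\ge C_{\rm gap}\}$.
2. Call $f\in\mathcal F(C_{\rm gap})$ *feasible* if $|\mathcal L_{\mathcal D}(f,w,h)|\le\alpha$ for all $w\in\mathcal W$ and $h\in[H]$, where
$$
\mathcal L_{\mathcal D}(f,w,h)=\frac1n\sum_{(x,a,r,x')\in\mathcal D_h}w(x,a)\big(f(x,a)-r-V_f(x')\big).
$$
3. Choose a feasible $\hat f$ that minimizes $V_f(x_0)$. Output $\pi_{\hat f}$ and $V_{\hat f}(x_0)$.

## 4 Main Guarantees

Assumptions 1–5 and the statements of Theorems 1–4 are those of Chen and Jiang (2022).

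**Assumption 1 (Realizability of $\mathcal F$).** $Q^*\in\mathcal F$.

**Assumption 2 (Realizability of $\mathcal W$).** $w^*$ exists and belongs to $\mathcal W$.

**Assumption 3 (Boundedness of $\mathcal F$).** Every $f\in\mathcal F$ takes values in $[0,H-h]$ on layer $h$.

**Assumption 4 (Boundedness of $\mathcal W$).** Every $w\in\mathcal W$ satisfies $\|w\|_\infty\le C$.

### 4.1 Estimating the Optimal Expected Return

The first guarantee needs no gap. It is a by-product of the main argument and is proved in Appendix A.

**Theorem 1 (Estimating $v^\ast$).** Let Assumptions 1–4 hold, let $\varepsilon>0$, and let $nH\ge 8C^2H^5\iota/\varepsilon^2$. Run Algorithm 1 with $C_{\rm gap}=0$ and $\alpha=\varepsilon/(2H)$. With probability at least $1-\delta$, we have $|V_{\hat f}(x_0)-v^*|\le\varepsilon$.

### 4.2 Learning a Near-Optimal Policy

**Assumption 5 (Gap of $Q^\ast$).** $\operatorname{gap}(Q^*)>0$.

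**Theorem 2 (Main theorem).** Let Assumptions 1–5 hold, let $\varepsilon>0$, and let
$$
nH\ge\frac{8C^2H^7\log(2|\mathcal F||\mathcal W|H/\delta)}{\varepsilon^2\operatorname{gap}(Q^*)^2}.
$$
Run Algorithm 1 with $C_{\rm gap}=\operatorname{gap}(Q^*)$ and $\alpha=\varepsilon\operatorname{gap}(Q^*)/(2H^2)$. With probability at least $1-\delta$,
$$
v^{\pi_{\hat f}}\ge v^*-\varepsilon .
$$

The proof uses one lemma.

**Lemma 1 (Optimality under a perturbed reward).** For any $f$ and any $0\le\lambda\le\operatorname{gap}(f)/H$, the policy $\pi_f$ is optimal under the reward $(1+\lambda)R+e_f$. In particular,
$$
(1+\lambda)v^*+\sum_{h\in[H]}\mathbb E_{d_h^*}[e_f]\;\le\;V_f(x_0)+\lambda v^{\pi_f}.\tag{1}
$$

*Proof.* By the definition of $e_f$ and (B1), $f$ is the Q-function of $\pi_f$ under the reward $R+e_f$. By linearity, its Q-function under $R+e_f+\lambda R$ is $f+\lambda Q^{\pi_f}$. Since $0\le\lambda Q^{\pi_f}\le\operatorname{gap}(f)$, the policy $\pi_f$ is greedy for this function too, and so it is optimal by (B2). The two sides of (1) are the returns of $\pi^*$ and $\pi_f$ under this reward. ∎

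*Proof of Theorem 2.* Each $\mathcal L_{\mathcal D}(f,w,h)$ is an average of $n$ i.i.d. terms with mean $\mathbb E_{d_h^D}[we_f]$. The terms lie in $[-CH,CH]$, because $f(x,a)$ and $r+V_f(x')$ both lie in $[0,H]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$
\big|\mathcal L_{\mathcal D}(f,w,h)-\mathbb E_{d_h^D}[we_f]\big|\le\varepsilon_{\rm stat}\quad\text{for all }f\in\mathcal F,\ w\in\mathcal W,\ h\in[H].\tag{2}
$$
Assume this event. The condition on $n$ says that $\varepsilon_{\rm stat}\le\alpha$.

Since $e_{Q^*}=0$, the function $Q^*$ is feasible. Hence $\hat f$ exists and $V_{\hat f}(x_0)\le v^*$. Since $\hat f$ is feasible and $w^*\in\mathcal W$, we also have $\mathbb E_{d_h^*}[e_{\hat f}]=\mathbb E_{d_h^D}[w^*e_{\hat f}]\ge-2\alpha$ for every $h$.

Take $\lambda=\operatorname{gap}(Q^*)/H$, which is positive and at most $\operatorname{gap}(\hat f)/H$. Then (1) gives
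$$
\lambda\,(v^*-v^{\pi_{\hat f}})\le 2H\alpha=\lambda\varepsilon.\qquad∎
$$

## 5 Robustness to Misspecification

Lemma 1 assumes no realizability, so it also yields the robust guarantees with their original constants. Following Chen and Jiang, for nonempty $\mathcal G\subseteq\mathcal F$ define
$$
\varepsilon_{\mathcal G}=\min_{f\in\mathcal G}\ \max_{w\in\mathcal W,\,h\in[H]}\Big(\big|\mathbb E_{d_h^D}[we_f]\big|+|V_f(x_0)-v^*|\Big),
$$
$$
\varepsilon_{\mathcal W}=\min_{w\in\mathcal W}\ \max_{f\in\mathcal F,\,h\in[H]}\big|\mathbb E_{d_h^D}[we_f]-\mathbb E_{d_h^*}[e_f]\big|.
$$
The next two results are proved together in Appendix B.

**Theorem 3 (Robust version of Theorem 1).** Let Assumptions 3 and 4 hold, and let $nH\ge8C^2H^5\iota/\varepsilon^2$. Run Algorithm 1 with $C_{\rm gap}=0$ and $\alpha=\varepsilon/(2H)+\varepsilon_{\mathcal F}$. With probability at least $1-\delta$,
$$
|V_{\hat f}(x_0)-v^*|\le\varepsilon+H\varepsilon_{\mathcal F}+H\varepsilon_{\mathcal W}.
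$$

**Theorem 4 (Robust version of Theorem 2).** Let Assumptions 3 and 4 hold. Fix $C_{\rm gap}>0$ such that $\mathcal G=\mathcal F(C_{\rm gap})$ is nonempty, and let $nH\ge8C^2H^7\iota/(\varepsilon^2C_{\rm gap}^2)$. Run Algorithm 1 with $\alpha=\varepsilon C_{\rm gap}/(2H^2)+\varepsilon_{\mathcal G}$. With probability at least $1-\delta$,
$$
v^{\pi_{\hat f}}\ge v^*-\varepsilon-\frac{(H^2+H)\varepsilon_{\mathcal G}+H^2\varepsilon_{\mathcal W}}{C_{\rm gap}}.
$$

## 6 Handling the Unknown Gap Parameter

When $\operatorname{gap}(Q^*)$ is unknown, Chen and Jiang use online rollouts. Liu et al. (2026) showed that online access is unnecessary. Lemma 1 gives a short route to their conclusion in the present setting.

Run Algorithm 1 with $C_{\rm gap}=0$ and $\alpha=\varepsilon_{\rm stat}$. Among the feasible $f$ with $V_f(x_0)\le V_{\hat f}(x_0)+2H\alpha$, let $\tilde f$ be one with the largest gap.

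**Theorem 5 (Unknown gap).** Under Assumptions 1–5, with probability at least $1-\delta$,
$$
v^{\pi_{\tilde f}}\ge v^*-\sqrt{\frac{32C^2H^6\iota}{n\operatorname{gap}(Q^*)^2}}.
$$

The proof is in Appendix C.

## 7 Discussion and Conclusion

We close by comparing the proof with earlier ones. In the most compressed form we know, the argument of Chen and Jiang reaches (1) through the chain
$$
\begin{aligned}
V_f(x_0)-v^*-\sum_h\mathbb E_{d_h^*}[e_f]
&=\sum_h\mathbb E_{d_h^*}\big[V_f(x)-f(x,a)\big]\\
&\ge\operatorname{gap}(f)\sum_h\Pr\nolimits_{d_h^*}\big[a\ne\pi_f(x)\big]\\
&\ge\frac{\operatorname{gap}(f)}{H}\,(v^*-v^{\pi_f}).
\end{aligned}
$$
The first line is a telescoping identity. The last is the imitation-learning reduction, whose proof can be shortened with the performance difference lemma (Kakade and Langford, 2002). Our proof is simpler than even this version, in three respects.

1. Neither of those two lemmas is needed. The only reasoning across time steps is in (B1) and (B2). Both proofs already rely on these facts to know that $\pi^*$ is optimal with return $V_{Q^*}(x_0)$.
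2. Neither intermediate quantity in the chain appears. Inequality (1) says only that an optimal policy does at least as well as another policy.
3. The factor $\operatorname{gap}(f)/H$ comes from one pointwise check: adding a function with values in $[0,\lambda H]$ cannot overturn a lead of $\operatorname{gap}(f)\ge\lambda H$.

Liu et al. (2026) pass from a confidence set of functions to a set of models. They then bound the value of a game between a policy and a model, separately from the estimation error. Our proof uses no model class and no game. This comparison concerns the structure of their framework; we have not compared line by line with the proofs in their appendix.

Their framework, for its part, covers regularized MDPs and other estimation assumptions that we do not treat. Our concentration step is the standard one used by Chen and Jiang, and we do not improve the rate in Theorem 2. The simplification lies in the passage from small average Bellman errors to a good policy.

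## Appendix

Theorem 2 does not depend on this appendix. Each proof below works on the event (2), which has probability at least $1-\delta$ under Assumptions 3 and 4.

### A Proof of Theorem 1

The condition on $n$ gives $\varepsilon_{\rm stat}\le\alpha$. As in Section 4.2, $Q^*$ is feasible, and every feasible $f$ satisfies $\mathbb E_{d_h^*}[e_f]\ge-2\alpha$ for all $h$. Inequality (1) with $\lambda=0$ and the choice of $\hat f$ give
$$
v^*-2H\alpha\le V_{\hat f}(x_0)\le v^*.\tag{3}
$$
Since $2H\alpha=\varepsilon$, the claim follows. ∎

### B Proof of Theorems 3 and 4

Let $\mathcal G=\mathcal F(C_{\rm gap})$, which equals $\mathcal F$ in Theorem 3. Write $\alpha=\beta+\varepsilon_{\mathcal G}$. In both theorems, the condition on $n$ gives $\varepsilon_{\rm stat}\le\beta$.

By (2), a function attaining $\varepsilon_{\mathcal G}$ is feasible, so $V_{\hat f}(x_0)\le v^*+\varepsilon_{\mathcal G}$. Applying (2) and the feasibility of $\hat f$ to a weight attaining $\varepsilon_{\mathcal W}$ gives $\mathbb E_{d_h^*}[e_{\hat f}]\ge-(2\beta+\varepsilon_{\mathcal G}+\varepsilon_{\mathcal W})$ for all $h$. Now (1) with $\lambda=C_{\rm gap}/H$ yields
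$$
\frac{C_{\rm gap}}{H}(v^*-v^{\pi_{\hat f}})\le V_{\hat f}(x_0)-v^*+H(2\beta+\varepsilon_{\mathcal G}+\varepsilon_{\mathcal W}).
$$

In Theorem 3, the left side is zero and $2H\beta=\varepsilon$. Thus $V_{\hat f}(x_0)-v^*$ lies between $-(\varepsilon+H\varepsilon_{\mathcal F}+H\varepsilon_{\mathcal W})$ and $\varepsilon_{\mathcal F}$.

In Theorem 4, the right side is at most $\varepsilon C_{\rm gap}/H+(H+1)\varepsilon_{\mathcal G}+H\varepsilon_{\mathcal W}$. Multiplying by $H/C_{\rm gap}$ gives the claim. ∎

### C Proof of Theorem 5

The derivation of (3) applies with $\alpha=\varepsilon_{\rm stat}$. Its first inequality shows that $Q^*$ is a candidate for $\tilde f$, so $\operatorname{gap}(\tilde f)\ge\operatorname{gap}(Q^*)$. Its second inequality gives $V_{\tilde f}(x_0)\le v^*+2H\alpha$.

Since $\tilde f$ is feasible, $\mathbb E_{d_h^*}[e_{\tilde f}]\ge-2\alpha$ for all $h$. Inequality (1) with $\lambda=\operatorname{gap}(Q^*)/H$ therefore gives
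$$
v^*-v^{\pi_{\tilde f}}\le\frac{4H^2\varepsilon_{\rm stat}}{\operatorname{gap}(Q^*)}=\sqrt{\frac{32C^2H^6\iota}{n\operatorname{gap}(Q^*)^2}}.\qquad∎
$$
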